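# Any Fixed Recurrence with Memory Yields Universal Sequence Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Universality theorems for recurrent networks and state space models usually select the dynamics after the target and the accuracy are known. We ask which dynamics are universal when they cannot be selected at all. Fix one stable recurrent cell, stack copies of it, and adjust only the static maps around the layers. We prove that these networks approximate every fading-memory operator if and only if the state of the cell depends on more than its current input. The cell need only be continuous. The approximation survives adversarial state noise at a level that depends on the cell alone, with depth and size of optimal order. If the cell is injective in its state, then without noise one fixed depth serves all targets. For an exponential trace with a single real decay rate $\lambda\ne0$, one layer is universal exactly when $|\lambda|<1/2$. Two layers are universal unless $\lambda$ is a root of a polynomial with coefficients in $\{-1,0,1\}$. Seven layers are always universal, a bound we derive from Dimitrov's theorem on the Schinzel–Zassenhaus conjecture.

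## 1 Introduction

A recurrent sequence model summarizes its input history in a state and computes its output from that summary. The standard test of such a model is uniform approximation of fading-memory operators (Boyd and Chua, 1985). Many model families pass it, including linear reservoirs with polynomial readouts, cycle reservoirs, networks of dynamic synapses, and layered state space models (SSMs) (Grigoryeva and Ortega, 2018; Li et al., 2024; Maass and Sontag, 2000; Wang and Xue, 2023).

Maruyama (2026) asks how far the recurrence can be simplified before universality is lost. He shows that exponential traces with decay rates $0,\delta,\dots,L\delta$ suffice, because a Vandermonde readout recovers $L$ lags from them with error $O(\delta)$. His construction has two costs. The rates must be retuned as the accuracy improves, and the readout amplifies state noise by a factor of order $\delta^{-L}$. It also leaves open where universality actually ends.

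This paper locates that boundary for layered models. Deep SSMs alternate recurrent layers with static maps that act on one time step at a time. We freeze the recurrence completely, so that every recurrent unit in every layer obeys the same rule

$$s_t=\Psi(s_{t-1},a_t).\tag{1}$$

The rule may be a leaky integrator with a prescribed rate, a saturating neuron, a peak detector, or a model of an untunable device. The designer chooses only the number of copies and the static maps.

If the state of $\Psi$ is a function of the current input, the network has no memory. We prove that this is the only obstruction. The result is a counterpart, for recurrences, of the theorem that every nonpolynomial activation is universal (Leshno et al., 1993).

A general cell has no spectrum or transfer function to invert, so the proof studies the pasts that no network can tell apart. Suppose two of them become distinguishable once their newest symbol is removed. A further layer can then flag every occurrence of one of the shortened pasts. If the cell fails to detect the different positions of the flags, it must satisfy one of two short identities, and either identity makes it memoryless. Compactness turns this into an exact one-bit delay, and an error-correcting code extends the delay to real signals.

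Our contributions are the following.

- We prove that a stable cell is universal if and only if it has memory (Theorem 1).
- For cells that are injective in the state, we prove universality at a fixed depth and characterize that depth (Theorem 2).
- For a single exponential trace, we compute this depth outside a countable set of rates and bound it by seven for every rate (Theorem 3). The bound extends to nondegenerate differentiable cells (Corollary 1).
- For every cell with memory, we prove universality at a noise level independent of the target, the horizon and the accuracy (Theorem 4), with matching lower bounds on depth and size (Theorem 5).

Section 2 defines the model and Section 3 states the universality results. Section 4 explains the mechanism. Section 5 treats noise and size and compares with earlier work, and Section 6 concludes. The appendices contain the proofs.

## 2 Preliminaries

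**Pasts and fading memory.** Let $\mathcal X\subset[0,1]^p$ be compact with at least two points. Any compact input set can be rescaled into this cube. Norms are maximum norms unless marked otherwise. The space of pasts $\mathcal X_-=\mathcal X^{\mathbb N_0}$ carries the product topology and is compact. Pasts and words are written newest symbol first, and $\tau(u_0,u_1,\dots)=(u_1,u_2,\dots)$.

A *fading-memory operator* has the form $F(x)_t=f(x_t,x_{t-1},\dots)$ with $f:\mathcal X_-\to\mathbb R^q$ continuous. A model class is *universal* if it approximates every such operator to any accuracy, uniformly over $x\in\mathcal X^{\mathbb Z}$ and $t\in\mathbb Z$.

**Cells.** Let $S\subset\mathbb R^k$ be compact and nonempty, and let $U$ be a closed cube in a Euclidean space.

**Definition 1 (Cell).** *A cell is a continuous map $\Psi:S\times U\to S$ that forgets its initial state. That is, with $\Psi_a=\Psi(\cdot,a)$,*

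$$\Delta_N:=\sup_{a_0,\dots,a_{N-1}\in U}\operatorname{diam}\,\Psi_{a_0}\cdots\Psi_{a_{N-1}}(S)\longrightarrow0.\tag{2}$$

This is the echo state property (Jaeger, 2001). For $w\in U^{\mathbb N_0}$, let $H(w)$ be the unique point in all the nested sets $\Psi_{w_0}\cdots\Psi_{w_{N-1}}(S)$. The map $H$ is continuous and satisfies $H(aw)=\Psi_a(H(w))$. Pasts that agree in their first $N$ entries give states within $\Delta_N$ of each other. By (2), a nonempty composition of maps $\Psi_a$ has at most one fixed point. The fixed point of $\Psi_a$ is $s_a:=H(a^\infty)$.

The cell is *memoryless* if $H(w)$ depends only on $w_0$, and otherwise it *has memory*. It is *reversible* if every $\Psi_a$ is injective.

For $0<|\lambda|<1$, the *trace* with rate $\lambda$ is $\Psi(s,a)=\lambda s+a$. Here $U=[0,1]$ and $S=\{|s|\le2/(1-|\lambda|)\}$, taken in $\mathbb R$ for real $\lambda$ and in $\mathbb C$ otherwise. Every trace is reversible and has memory.

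**Networks.** A network of depth $D$ over $\Psi$ is a system

$$s_t^{\ell,i}=\Psi\big(s_{t-1}^{\ell,i},\,\varphi^{\ell,i}(x_t,s_t^{<\ell})\big),\qquad y_t=\Phi(x_t,s_t),\tag{3}$$

with $1\le\ell\le D$ and $1\le i\le n_\ell$. The vector $s_t^{<\ell}$ lists the current states of the lower layers. The encoders $\varphi^{\ell,i}$ are continuous with values in $U$, and the readout $\Phi$ is continuous. These maps see only time $t$, so all memory resides in the cells. The *size* is $n=\sum_\ell n_\ell$. Layers may be empty, and running networks in parallel does not increase their maximum depth.

Induction over the layers shows that each past $u$ admits exactly one trajectory of (3). Its current state $Z(u)\in S^n$ is continuous in $u$. If $T_x$ is the one-step update of the whole network, then

$$Z(xu)=T_x(Z(u)).\tag{4}$$

For reversible $\Psi$, each $T_x$ is injective, because $x_t$ and $s_t$ determine the input to every cell.

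A *$\sigma$-trajectory* is a sequence $(s_t)_{t\in\mathbb Z}$ in $S^n$ that satisfies each state equation in (3) up to an error of norm at most $\sigma$. This covers state noise and mismatch between copies.

A network *recovers $L$ lags within $\eta$* if $\|y_t-(x_{t-1},\dots,x_{t-L})\|\le\eta$ for all inputs and times. Throughout, $L\ge1$ and $0<\eta\le1/4$.

**Definition 2 (Delay depth).** *The delay depth $d(\Psi)$ is the least depth of a network with input set $\{0,1\}$ and output exactly $x_{t-1}$. It is infinite if there is no such network. For a trace we write $d(\lambda)$.*

## 3 Universality results

**The boundary of universality.**

**Theorem 1 (Any memory is enough).** *Networks over a cell $\Psi$ are universal if and only if $\Psi$ has memory.*

**Fixed depth.** In general the depth must grow with the horizon. A cell that stores only $(a_t,a_{t-1})$ reaches one more lag per layer. Reversible cells need no such growth.

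**Theorem 2 (Universality at fixed depth).** *Let $\Psi$ be a reversible cell with memory. Then $d(\Psi)<\infty$, and networks of depth $D$ are universal if and only if $D\ge d(\Psi)$. Moreover, for a constant $C$ depending only on $\Psi$:*

*(a) Some network of depth $d(\Psi)$ and size at most $Cp\,(L+\log(1/\eta))$ recovers $L$ lags within $\eta$.*

*(b) If $\mathcal X$ is finite, one network of depth $d(\Psi)$ and size at most $C\log|\mathcal X|$ realizes every fading-memory operator exactly, with only the readout depending on the operator.*

**A single decay rate.** For traces, the required depth is an arithmetic property of the rate. Call a nonzero polynomial or power series *ternary* if its coefficients lie in $\{-1,0,1\}$.

**Theorem 3 (Depth of a trace).** *Let $\lambda\in\mathbb C$ with $0<|\lambda|<1$.*

*(a) $d(\lambda)=1$ if and only if $\lambda$ is not a zero of a ternary power series. For real $\lambda$, this holds if and only if $|\lambda|<1/2$.*

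*(b) $d(\lambda)\le2$ if $\lambda$ is not a root of a ternary polynomial. This includes every rational and every transcendental rate.*

*(c) $d(\lambda)\le7$ for every $\lambda$.*

*(d) $d(\lambda)\ge3$ for the real root of $\lambda^2+\lambda^3=1$.*

For example, an SSM whose transition matrices all equal $0.99\,I$ is universal with two layers. With one layer it cannot approximate even $x_{t-1}$, whatever its width, encoder and readout.

The same holds for attention with linear position biases (Press et al., 2022) on infinite pasts. A head with slope $m$ and zero query–key scores computes normalized traces with rate $e^{-m}$. This rate is transcendental for rational $m>0$, so two such layers, connected as in (3), are universal. In a single layer, the softmax numerator and denominator are traces once the current token is fixed. Hence one layer whose heads share a slope $m\le\log2$ is not universal, for any scores.

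**Corollary 1 (Differentiable cells).** *Suppose $\Psi$ is differentiable at $(s_a,a)$ for some interior point $a\in U$, with Jacobians $A$ in the state and $B$ in the input. Suppose $A$ has spectral radius less than one and $A^kB\ne0$. Then networks of depth seven are universal. If $A$ has rational entries, networks of depth two are universal.*

In particular, any stable linear SSM core with floating-point entries and an infinite impulse response can be frozen, and two layers of copies of it are universal.

## 4 Indistinguishable pasts

Write $u\approx_Dv$ if $Z(u)=Z(v)$ for every network of depth $D$. Write $u\sim_Dv$ if also $u_0=v_0$. For $D=\infty$ we quantify over all finite depths, and we set $\infty+1=\infty$. The scalar outputs of depth-$D$ networks form an algebra containing the constants. By Stone–Weierstrass, depth $D$ is therefore universal exactly when $\sim_D$ is equality.

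The first lemma describes the effect of one more layer. It parallels the color-refinement analysis of graph networks (Xu et al., 2019).

**Lemma 1 (Arbitrary tests).** *We have $u\approx_{D+1}v$ if and only if*

$$H\big(\chi(u),\chi(\tau u),\dots\big)=H\big(\chi(v),\chi(\tau v),\dots\big)\tag{5}$$

*for every function $\chi:\mathcal X_-\to U$ that is constant on $\sim_D$-classes.*

The test $\chi$ need not be continuous, so it can flag a single class. Failure to locate such a flag leads to one of the following identities.

**Lemma 2 (Identities that erase memory).** *A cell is memoryless if either of the following holds:*

*(I) $\Psi_a(s_b)=s_a$ for all $a,b\in U$.*

*(II) $\Psi_a\Psi_b(s_a)=s_a$ for all $a,b\in U$.*

**Lemma 3 (Separation).** *If $\Psi$ has memory, then $u\sim_\infty v$ implies $\tau u\sim_\infty\tau v$. Hence $u\sim_\infty v$ implies $u=v$.*

On binary inputs, compactness gives this separation a margin.

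**Lemma 4 (Robust one-bit delay).** *If $\Psi$ has memory, then $d(\Psi)<\infty$. Moreover, there are $\sigma_0>0$, an integer $R\ge2$, and a network of depth $d(\Psi)$ with input and output in $[0,1]$, such that on every $\sigma_0$-trajectory*

$$x_t,\dots,x_{t-R+1}\in\{0,1\}\quad\Longrightarrow\quad y_t=x_{t-1}.\tag{6}$$

A nonconstant continuous encoder on an interval cannot output only bits. It can, however, keep all coordinates but one binary, and this is enough for error correction.

**Lemma 5 (Continuous code).** *For every integer $m\ge1$ and every $0<\theta\le1/2$, there is a continuous map $\kappa:[0,1]\to[0,1]^N$ with $N=O(m+\log(1/\theta))$ such that each $\kappa(\xi)$ has at most one nonbinary coordinate and*

$$|\xi-\xi'|>\theta\quad\Longrightarrow\quad\|\kappa(\xi)-\kappa(\xi')\|_1\ge m.\tag{7}$$

The construction combines a greedy code (Gilbert, 1952) with staggered partitions, as in Kolmogorov (1957).

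## 5 Noise, size and neural implementation

**A fixed noise level.** Chaining coded delays and restoring the signal after each one, in the spirit of von Neumann (1956), makes the admissible noise independent of the task.

**Theorem 4 (Universality under fixed noise).** *Let $\Psi$ be any cell with memory. There are $\sigma_0>0$ and $C$, depending only on $\Psi$, with the following property. For all $\mathcal X$, $L$ and $\eta$, some network of depth $d(\Psi)L$ and size at most $CpL\log(1/\eta)$ recovers $L$ lags within $\eta$ on every $\sigma_0$-trajectory. Consequently, every fading-memory operator can be approximated to any accuracy, uniformly over all $\sigma_0$-trajectories.*

**Matching lower bounds.**

**Theorem 5 (Optimality).** *Let $\mathcal X=[0,1]^p$. Suppose a network of depth $D$ and size $n$ satisfies $\|y_t-x_{t-L}\|\le\eta$ for all inputs and times.*

*(a) For every cell, $nk\ge pL$.*

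*(b) For a real trace, $n\ge p\log(1/(3\eta))/\log(1/|\lambda|)$.*

*(c) If the error bound holds on all $\sigma$-trajectories for some $\sigma>0$, then $D\ge cL$ and $n\ge cpL\log(1/\eta)$, where $c>0$ depends only on $\Psi$ and $\sigma$.*

Thus Theorem 4 has optimal order in both depth and size for every cell with memory. Theorem 2(a) has optimal order for every real trace.

**Neural maps.**

**Corollary 2 (Multilayer perceptrons).** *Fix an activation whose feedforward networks are dense in the continuous functions on compact sets. The universality conclusions above remain true when the readout and the encoders are such networks, with encoder outputs clipped to $U$. In Theorem 4 the noise level becomes $\sigma_0/2$.*

**Access to the state.** It matters that later maps can read the whole state of a cell. Suppose a cell stores $(a_t,a_{t-1},a_{t-2})$ but exposes only $a_{t-1}+a_{t-2}$. The pasts $0(01)^\infty$ and $0(10)^\infty$ have the same unordered pair $\{\tau u,\tau^2u\}$, so every layer exposes the same values on both. No depth then recovers $x_{t-1}$.

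**Comparison with earlier constructions.** Maruyama (2026) uses one layer with a linear input map and adapts the spectrum to the accuracy. We fix the dynamics and adapt the static maps and the number of copies. Our results therefore do not conflict with his lower bounds, or with the exponential parameter bounds of Ran-Milo et al. (2024) for real linear SSMs.

The closest single-rate results concern gamma memories and ordinally forgetting codes. A gamma memory is a cascade of identical leaky integrators, and it is universal when the cascade may grow without bound (de Vries and Principe, 1992; Sandberg and Xu, 1997). This is essentially Theorem 1 for real traces. Theorem 3 reduces the depth to a constant.

Zhang et al. (2015) show that one layer of traces encodes finite words uniquely for $0<\lambda\le1/2$, and argue that it also does so for all but countably many larger rates. The positive half of Theorem 3(a) for real rates is their observation. On infinite pasts, uniqueness fails for every $\lambda\ge1/2$, and Theorem 3(b) shows that a second layer restores it generically. The zero set in Theorem 3(a) is the connectedness locus of Barnsley and Harrington (1985).

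Ehlers et al. (2026) prove universality for one particular physical device by using a growing number of modes with distinct eigenvalues. Cheng et al. (2025) give a distinguishability condition that suffices for universality of token-mixing families at fixed sequence length. Theorem 1 gives a necessary and sufficient condition for an arbitrary frozen cell on infinite pasts.

## 6 Conclusion

In a discrete-time layered model with expressive static maps, a stable recurrence is universal as soon as it has any memory. It needs no tuning and no range of time scales, and its precision need not improve with the accuracy.

The results have limits. The constants $C$ and $\sigma_0$, and the delay depth of a general cell, come from compactness and are not explicit. Size counts recurrent cells only, and the static maps are treated as noiseless. We prove nothing about training. Finally, we know the maximum of $d(\lambda)$ only to lie between three and seven.

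## References

M. F. Barnsley and A. N. Harrington. A Mandelbrot set for pairs of linear maps. *Physica D*, 15(3):421–432, 1985.

S. Boyd and L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Transactions on Circuits and Systems*, 32(11):1150–1161, 1985.

J. Cheng, T. Lin, Z. Shen, and Q. Li. A unified framework for establishing the universal approximation of transformer-type architectures. In *NeurIPS*, 2025.

B. de Vries and J. C. Principe. The gamma model: A new neural model for temporal processing. *Neural Networks*, 5(4):565–576, 1992.

V. Dimitrov. A proof of the Schinzel–Zassenhaus conjecture on polynomials. arXiv:1912.12545, 2019.

P. J. Ehlers, P. H. Nguyen, K. Sinha, N. Daigle, T. W. Sawyer, H. I. Nurdin, and D. Soh. A single atom in front of a mirror is a universal reservoir computer. arXiv:2608.10382, 2026.

E. N. Gilbert. A comparison of signalling alphabets. *Bell System Technical Journal*, 31(3):504–522, 1952.

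L. Grigoryeva and J.-P. Ortega. Universal discrete-time reservoir computers with stochastic inputs and linear readouts using non-homogeneous state-affine systems. *JMLR*, 19(24):1–40, 2018.

H. Jaeger. The echo state approach to analysing and training recurrent neural networks. GMD Report 148, 2001.

A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR*, 114:953–956, 1957.

M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6(6):861–867, 1993.

B. Li, R. S. Fong, and P. Tiňo. Simple cycle reservoirs are universal. *JMLR*, 25(158):1–28, 2024.

W. Maass and E. D. Sontag. Neural systems as nonlinear filters. *Neural Computation*, 12(8):1743–1772, 2000.

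Y. Maruyama. Approximate memory suffices for universal approximation with state space models. In *NeurIPS*, 2026.

J. McKee and C. Smyth. *Around the Unit Circle*. Springer, 2021.

O. Press, N. A. Smith, and M. Lewis. Train short, test long: Attention with linear biases enables input length extrapolation. In *ICLR*, 2022.

Y. Ran-Milo, E. Lumbroso, E. Cohen-Karlik, R. Giryes, A. Globerson, and N. Cohen. Provable benefits of complex parameterizations for structured state space models. In *NeurIPS*, 2024.

I. W. Sandberg and L. Xu. Uniform approximation and gamma networks. *Neural Networks*, 10(5):781–784, 1997.

J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*. Princeton University Press, 1956.

S. Wang and B. Xue. State-space models with layer-wise nonlinearity are universal approximators with exponential decaying memory. In *NeurIPS*, 2023.

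K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? In *ICLR*, 2019.

S. Zhang, H. Jiang, M. Xu, J. Hou, and L. Dai. A fixed-size encoding method for variable-length sequences with its application to neural network language models. arXiv:1505.01504, 2015.

## A Proofs

**Proof of Lemma 1.** In a network of depth $D+1$, the input to each cell is a function of the past that is constant on $\sim_D$-classes. So (5) for all tests implies $u\approx_{D+1}v$.

Conversely, suppose $u\approx_{D+1}v$, and fix $\chi$ and $N$. Let $W=\{\tau^ru,\tau^rv:r<N\}$. For each $\sim_D$-inequivalent pair in $W$, choose a network of depth at most $D$ for which $w\mapsto(w_0,Z(w))$ separates the pair. Run these networks in parallel.

On the finite set $W$, the test $\chi$ is now a function of $(w_0,Z(w))$. Extend that function continuously with values in the cube $U$, and use it as the encoder of one cell in a new layer. This cell has the same state on $u$ and on $v$. Its two input pasts agree with the two sequences in (5) for $N$ entries. Hence the two sides of (5) differ by at most $2\Delta_N$. Let $N\to\infty$. □

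**Proof of Lemma 2.** Under (I), $\Psi_{w_0}\cdots\Psi_{w_{N-1}}(s_{w_N})=s_{w_0}$ for every $N$, so $H(w)=s_{w_0}$.

Assume (II). Then $\Psi_b\Psi_a$ fixes $\Psi_b(s_a)$. By (II) with $a$ and $b$ exchanged, it also fixes $s_b$. Uniqueness of the fixed point gives $\Psi_b(s_a)=s_b$, which is (I). □

**Proof of Lemma 3.** Write $\sim$ for $\sim_\infty$. Suppose $u\sim v$ but $\tau u\not\sim\tau v$. At least one of $\tau u,\tau v$ lies outside the common class of $u$ and $v$, and by symmetry we may assume that $\tau u$ does. Let $e$ be the class of $\tau u$. Then $u,v,\tau v\notin e$.

Fix $a,b\in U$. Let $\chi$ equal $b$ on $e$ and $a$ elsewhere, and put

$$G(w)=H\big(\chi(w),\chi(\tau w),\dots\big),\qquad\text{so that}\qquad G(w)=\Psi_{\chi(w)}(G(\tau w)).$$

By Lemma 1, $G$ is constant on classes. Let $z$ be its value on $e$. If $j$ is the least index with $\tau^jw\in e$, then $G(w)=\Psi_a^j(z)$. If there is no such index, then $G(w)=s_a$.

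Thus $G(u)=\Psi_a(z)$, while $G(v)$ is either $s_a$ or $\Psi_a^j(z)$ with $j\ge2$. Since $G(u)=G(v)$, the point $\Psi_a(z)$ either equals $s_a$ or is fixed by $\Psi_a^{j-1}$. In both cases

$$\Psi_a(z)=s_a.\tag{8}$$

It follows that $G=s_a$ outside $e$.

Now use $z=G(\tau u)=\Psi_b(G(\tau^2u))$.

- If $\tau^2u\in e$, then $z=\Psi_b(z)$, so $z=s_b$. Then (8) reads $\Psi_a(s_b)=s_a$.
- If $\tau^2u\notin e$, then $z=\Psi_b(s_a)$. Then (8) reads $\Psi_a\Psi_b(s_a)=s_a$.

Which case occurs does not depend on $a$ and $b$. So (I) or (II) holds, and Lemma 2 contradicts the assumption of memory. This proves the first claim. Iterating it gives $u_r=v_r$ for all $r$. □

**Proof of Lemma 4.** Take $\mathcal X=\{0,1\}$. We first record a covering argument. Suppose $u\sim_Dv$ implies $u_1=v_1$, where $D\le\infty$. The pairs $(u,v)$ with $u_1\ne v_1$ form a compact set. Each pair is separated by $w\mapsto(w_0,Z(w))$ for some network of depth at most $D$, and this is an open condition. Running a finite subcover in parallel gives one network for which the compact sets

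$$K_i=\{(u_0,Z(u)):u\in\{0,1\}^{\mathbb N_0},\ u_1=i\},\qquad i=0,1,$$

are disjoint. A continuous readout equal to $i$ on $K_i$ computes the delay exactly. By Lemma 3 this argument applies with $D=\infty$, so $d(\Psi)<\infty$.

Now take an exact delay network of depth $d(\Psi)$. Its sets $K_0,K_1$ are disjoint. Extend its encoders continuously to inputs in $[0,1]$, and choose a continuous readout into $[0,1]$ that equals $i$ on a neighborhood of $K_i$.

Suppose (6) fails for $(\sigma_0,R)=(1/N,N)$ for every $N\ge2$, and shift each failure to time zero. By compactness, a subsequence of the inputs and trajectories converges coordinatewise. The limit $(x,s)$ is an exact trajectory with $x_t\in\{0,1\}$ for all $t\le0$. Hence $(x_0,s_0)\in K_{x_{-1}}$. Far enough along the subsequence, the input at time $-1$ equals $x_{-1}$, and the argument of the readout lies in the chosen neighborhood of $K_{x_{-1}}$. The output is then correct, a contradiction. □

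**Proof of Lemma 5.** Let $K=\lceil4/\theta\rceil$. For $b\ge4m$, Hoeffding's inequality shows that a Hamming ball of radius $m$ contains at most a fraction $e^{-b/8}$ of $\{0,1\}^b$. Greedy selection therefore gives words $c_0,\dots,c_K$ at pairwise distance at least $m$, with $b=O(m+\log K)$.

Divide $[0,1]$ into closed intervals $J_0,\dots,J_{K-1}$ of length $1/K$, and let $\kappa=(\kappa^0,\kappa^1,\kappa^2)$. Each block $\kappa^i$ starts at $c_0$. On every $J_h$ with $h\equiv i\pmod3$, it moves from its current codeword to the next one, changing one coordinate at a time. On the other intervals it is constant. At most one coordinate of $\kappa$ is nonbinary at any point.

Let $\xi\in J_h$ and $\xi'\in J_{h'}$ with $|\xi-\xi'|>\theta$. Then $|h-h'|\ge4$. Choose $i\not\equiv h,h'\pmod3$. Some index strictly between $h$ and $h'$ is congruent to $i$, so $\kappa^i(\xi)$ and $\kappa^i(\xi')$ are distinct codewords. □

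We also use the following standard way to construct a readout.

**Lemma 6 (Decoding).** *Let $P\subset\mathbb R^N\times[0,1]$ be compact and nonempty, and let $\theta>0$. Suppose $|\xi-\xi'|\le\theta$ whenever $(z,\xi),(z,\xi')\in P$. Then some continuous $\Phi$ satisfies $|\Phi(z)-\xi|\le2\theta$ on $P$.*

*Proof.* By compactness there is $\gamma>0$ such that points of $P$ with $\|z-z'\|<\gamma$ satisfy $|\xi-\xi'|\le2\theta$. Set

$$\Phi(z)=\min_{(z',\xi')\in P}\big(\xi'+\|z-z'\|/\gamma\big).$$

For $(z,\xi)\in P$, one term equals $\xi$, and every term is at least $\min\{\xi-2\theta,1\}$. □

**Proof of Theorem 4.** Take $\sigma_0$ and $R$ from Lemma 4. Let $K=\lceil1/\eta\rceil$, and take $\kappa$ from Lemma 5 with $m=2R+1$ and $\theta=1/(8K)$.

We build one stage for an arbitrary signal $\xi_t\in[0,1]$. Feed each coordinate of $\kappa(\xi_t)$ to its own copy of the network of Lemma 4, and let $b_t$ be the vector of outputs. At most $R$ copies received a nonbinary value during the last $R$ steps. So on every $\sigma_0$-trajectory,

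$$\|b_t-\kappa(\xi_{t-1})\|_1\le R.$$

By (7), Lemma 6 applies to $P=\{(b,\xi):\|b-\kappa(\xi)\|_1\le R\}$. It gives $|\Phi(b_t)-\xi_{t-1}|\le1/(4K)$.

Let $\varrho:\mathbb R\to[0,1]$ be continuous and nondecreasing, and equal to $i/K$ within distance $1/(4K)$ of $i/K$, for $0\le i\le K$. The stage outputs $\varrho(\Phi(b_t))$. If $\xi_{t-1}\in[i/K,(i+1)/K]$, then the output lies in that same interval.

Chain $L$ stages for each of the $p$ input coordinates, absorbing each stage's output map into the later encoders. By induction, the output of stage $r$ lies in a grid interval containing the corresponding coordinate of $x_{t-r}$. Its error is therefore at most $1/K\le\eta$. The depth is $d(\Psi)L$, and the size is $O_\Psi(pL\log(1/\eta))$.

For the last assertion, extend $f$ continuously to $([0,1]^p)^{\mathbb N_0}$ by Tietze's theorem. Given $\varepsilon>0$, uniform continuity provides $L$ and $\eta$ such that pasts within $\eta$ on lags $0,\dots,L$ have values within $\varepsilon$. Use the readout $f(x_t,\hat x_{t-1},\dots,\hat x_{t-L},0,0,\dots)$, where the $\hat x_{t-r}$ are the recovered lags, clipped to the cube. □

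**Proof of Theorem 1.** If $\Psi$ has memory, apply Theorem 4. If it is memoryless, induction over the layers shows that $y_t$ depends only on $x_t$. Since $\mathcal X$ has two distinct points, the unit delay cannot be approximated. □

**Proof of Theorem 2.** Consider the network of Lemma 4 without noise. Suppose $w,w'\in[0,1]^{\mathbb N_0}$ are binary in their first $L+R$ entries. We claim that

$$(w_0,Z(w))=(w'_0,Z(w'))\quad\Longrightarrow\quad w_r=w'_r\ \text{ for }r\le L.\tag{9}$$

Indeed, (6) gives $w_1=w'_1$. By (4) and the injectivity of $T_{w_0}$, we also have $Z(\tau w)=Z(\tau w')$. Repeating this step $L$ times proves (9).

(a) Take $\kappa$ with $m=2(L+R)+1$ and $\theta=\eta/2$. Encode one input coordinate by $\kappa$, and feed the code coordinates to parallel copies of the network. Suppose two scalar pasts $u,v$ have the same current input and give the same state. At most $2(L+R)$ copies see a nonbinary value in the first $L+R$ entries of either past, and (9) applies to all the others. Hence $\|\kappa(u_r)-\kappa(v_r)\|_1<m$, and so $|u_r-v_r|\le\eta/2$, for $r\le L$. Lemma 6 gives a readout for each lag with error at most $\eta$. Doing this for all $p$ coordinates proves (a). Universality at depth $d(\Psi)$ follows as in the last paragraph of the proof of Theorem 4.

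(b) Encode the symbols by $\lceil\log_2|\mathcal X|\rceil$ bits, with one copy of the network per bit. By (9) for every $L$, the map $u\mapsto(u_0,Z(u))$ is injective. It is therefore a homeomorphism onto a compact set. Every continuous $f$ factors continuously through it, and Tietze's theorem supplies the readout.

Finally, suppose depth $D$ is universal. Choose $x\ne x'$ in $\mathcal X$ and approximate the unit delay within $\|x-x'\|/3$. Restricting to $\{x,x'\}$ and applying a continuous threshold gives an exact binary delay. So $D\ge d(\Psi)$. □

**Proof of Corollary 1.** Let $V$ be the complex span of the columns of all the matrices $A^rB$. Since $A^kB\ne0$, the restriction $A|_V$ has an eigenvalue $\lambda\ne0$. Let $\omega$ be a corresponding left eigenfunctional on $V$, extended linearly to $\mathbb C^k$. Then $\omega A^rB=\lambda^r\omega B$. Since $\omega$ is nonzero on $V$, there is a real vector $b$ with $\omega Bb\ne0$.

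For any sequence $\chi_r\in[0,1]$, as $\varepsilon\to0$,

$$H\big((a+\varepsilon\chi_rb)_{r\ge0}\big)=s_a+\varepsilon\sum_{r\ge0}\chi_rA^rBb+o(\varepsilon).\tag{10}$$

To see this, use a norm with $\|A\|<1$ and start the cell at $s_a$ at time $-N$. For small $\varepsilon$, induction keeps the state within $O(\varepsilon)$ of $s_a$, uniformly in $N$. Each step then differs from the linearized step by $o(\varepsilon)$, and these errors sum geometrically. Let $N\to\infty$.

We show by induction on $D$ that $\approx_D$ for $\Psi$ refines $\approx_D$ for the trace with rate $\lambda$. The case $D=0$ is trivial. Let $u\approx_{D+1}v$ for $\Psi$, and let $\chi:\mathcal X_-\to[0,1]$ be constant on the trace's $\sim_D$-classes. By the induction hypothesis, $a+\varepsilon\chi b$ is an admissible test for $\Psi$ in Lemma 1 when $\varepsilon$ is small. Apply $\omega$ to (5), use (10), divide by $\varepsilon$, and let $\varepsilon\to0$. This gives

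$$\sum_r\lambda^r\chi(\tau^ru)=\sum_r\lambda^r\chi(\tau^rv),$$

and Lemma 1 for the trace completes the induction.

By Theorem 2, $\sim_{d(\lambda)}$ is equality for the trace, and hence for $\Psi$. So depth $d(\lambda)$ is universal, and $d(\lambda)\le7$ by Theorem 3(c).

If $A$ is rational, every conjugate of $\lambda$ is an eigenvalue of $A$. The product of the conjugates then has modulus in $(0,1)$, so $\lambda$ is not an algebraic integer. Roots of ternary polynomials are algebraic integers, so Theorem 3(b) applies. □

**Proof of Corollary 2.** The map $H$, the encoders and the readout are uniformly continuous on their compact domains. Induction over the layers shows that small uniform changes to the static maps cause small uniform changes to the output. Clipping to $U$ does not increase an encoder's approximation error. For the noisy statement, approximate the encoders so closely that each update changes by at most $\sigma_0/2$. Every $(\sigma_0/2)$-trajectory of the new network is then a $\sigma_0$-trajectory of the original one. □

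## B The depth of an exponential trace

This appendix proves Theorem 3. Throughout, $\mathcal X=\{0,1\}$ and the cell is the trace with rate $\lambda$.

**The graphs.** Let $\Gamma_D$ be the directed graph whose vertices are the $\approx_D$-classes. Each past $u$ gives an edge labeled $u_0$ from $[u]$ to $[\tau u]$. By reversibility, the source and label of an edge determine its target, so the edges are exactly the $\sim_D$-classes. By (4), the target and label determine the source. Hence, if a word $\alpha$ labels a walk from a vertex $v$ to $[u]$, then $[\alpha u]=v$.

Every past traces an infinite walk. The projection $\Gamma_{D+1}\to\Gamma_D$ preserves walks and labels. The graph $\Gamma_0$ has one vertex and two loops.

For an edge $e$ of $\Gamma_D$, let $I_e(w)$ be the set of steps $r\ge0$ at which the walk of $w$ uses $e$. Lemma 1 and absolute convergence give

$$w\approx_{D+1}w'\iff\sum_{r\in I_e(w)}\lambda^r=\sum_{r\in I_e(w')}\lambda^r\quad\text{for every edge }e\text{ of }\Gamma_D.\tag{11}$$

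Call a vertex a *branch* if it has outgoing edges of both labels. Call it a *fork* if, in addition, both edges lie on closed walks. Forks project to forks.

**Step 1: $d(\lambda)\le D$ if and only if $\Gamma_D$ has no branch.** A branch consists of pasts $w\approx_Dw'$ with $w_0\ne w_0'$. Then $0w\sim_D0w'$, so no network of depth $D$ computes the delay. If there is no branch, then $u\sim_Dv$ gives $\tau u\approx_D\tau v$ and hence $u_1=v_1$. The covering argument in the proof of Lemma 4 then yields an exact delay.

**Step 2: a branch of $\Gamma_{D+1}$ projects to a fork of $\Gamma_D$.** Let $w\approx_{D+1}w'$ with $w_0\ne w'_0$, and let $e$ be the first edge of $w$ in $\Gamma_D$. If $e$ lies on no closed walk, each walk uses it at most once. Then (11) reads $1=0$ or $1=\lambda^r$ with $r\ge1$, and both are impossible. The same argument applies to the first edge of $w'$.

**Step 3: forks give polynomial equations.** Let $v$ be a fork of $\Gamma_{D+1}$ with projection $\bar v$. Let $\alpha$ and $\beta$ label closed walks at $v$ that begin with $0$ and $1$, respectively. View them also as closed walks at $\bar v$. For an edge $e$ of $\Gamma_D$, let $A_e(z)$ be the sum of $z^r$ over the steps $r$ at which $\alpha$ uses $e$. Define $B_e(z)$ likewise for $\beta$.

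For $u\in v$ we have $\alpha\beta u\approx_{D+1}\beta\alpha u$. Canceling the common tail in (11) shows that $\lambda$ is a root of

$$P_e=(A_e+z^{|\alpha|}B_e)-(B_e+z^{|\beta|}A_e)=(1-z^{|\beta|})A_e-(1-z^{|\alpha|})B_e.\tag{12}$$

The two brackets in the middle expression record the uses of $e$ along $\alpha\beta$ and $\beta\alpha$. If $e$ leaves $\bar v$, then $P_e$ is ternary, has constant term $\pm1$, and has degree less than $|\alpha|+|\beta|$.

**Proof of Theorem 3(a).** By (11), $\Gamma_1$ has a branch exactly when $\sum_r(w_r-w'_r)\lambda^r=0$ for some binary pasts with $w_0\ne w'_0$. After division by a power of $z$, every ternary series has this form. Step 1 gives the first assertion.

If $|\lambda|<1/2$, the first nonzero term of a ternary series dominates the rest. If $\lambda$ is real and $|\lambda|\ge1/2$, the greedy expansion gives $1=\sum_{r\ge1}c_r|\lambda|^r$ with $c_r\in\{0,1\}$. Adjusting signs gives a ternary series that vanishes at $\lambda$. □

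**Proof of Theorem 3(b).** If $d(\lambda)>2$, then $\Gamma_2$ has a branch and $\Gamma_1$ has a fork. By Step 3, $\lambda$ is a root of a ternary polynomial. Such a root is an algebraic integer, so it is neither transcendental nor a rational number with $0<|\lambda|<1$. □

Part (c) uses the following theorem of Dimitrov (2019); see also McKee and Smyth (2021).

> *Let $P\in\mathbb Z[z]$ have degree $\nu\ge1$ and $P(0)=1$. Then either $P$ is, up to sign, a product of cyclotomic polynomials, or $P$ has a root of modulus at most $2^{-1/(4\nu)}$.*

**Proof of Theorem 3(c).** Suppose $d(\lambda)>7$. By Steps 1 and 2, $\Gamma_6$ has a fork $v_6$. Its projections $v_D\in\Gamma_D$ are forks. Let $g_i^D$ be the length of a shortest closed walk at $v_D$ that begins with label $i$, and let $h_D=g_0^D+g_1^D$. Each $g_i^D$ is nondecreasing in $D$. In any walk in $\Gamma_D$, two uses of the edge labeled $i$ out of $v_D$ are at least $g_i^D$ steps apart. Below we always apply Step 3 to shortest walks $\alpha,\beta$.

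Step 3 at $v_1$ shows that $\lambda$ is an algebraic integer of degree $\nu<h_1$ whose minimal polynomial has constant term $\pm1$. This polynomial is not cyclotomic, since $|\lambda|<1$. So $\lambda$ has a conjugate $\mu$ with

$$0<|\mu|^{4\nu}\le1/2.\tag{13}$$

Every polynomial (12) also vanishes at $\mu$.

*The total length doubles at each level.* Apply Step 3 at $v_{D+1}$, and let $e$ be either edge out of $v_D$. If $\alpha$ and $\beta$ together used $e$ only once, then $P_e=\pm(1-z^j)$ for some $j\ge1$, which does not vanish at $\lambda$. So together they use each outgoing edge at least twice. Cutting them at their visits to $v_D$ gives $h_{D+1}\ge2h_D$. Thus $h_4>8\nu$. After exchanging the labels if necessary, $g_0^4>4\nu$.

*Both walks become long.* Apply Step 3 at $v_5$, with $e$ the edge labeled $0$ out of $v_4$. By (13), $|\mu|^{g_0^4}<1/2$, so

$$|A_e(\mu)|\ge1-\sum_{j\ge1}|\mu|^{jg_0^4}>0.$$

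Since $P_e(\mu)=0$, equation (12) forces $B_e\ne0$. So $\beta$ uses both edges out of $v_4$. Hence

$$g_1^5\ge h_4>8\nu,\qquad g_0^5\ge g_0^4>4\nu.\tag{14}$$

*Long walks cannot cancel.* Apply Step 3 at $v_6$, with $e$ the edge labeled $1$ out of $v_5$. The walk $\beta\alpha$ uses $e$ at step zero. The walk $\alpha\beta$ does not use it before step $g_0^5$. In both walks, successive uses are at least $g_1^5$ apart. By (13) and (14), $x:=|\mu|^{g_0^5}<1/2$ and $y:=|\mu|^{g_1^5}<1/4$. The equation $P_e(\mu)=0$ now gives

$$1\le\frac{y}{1-y}+\frac{x}{1-y}<1,$$

a contradiction. □

**Proof of Theorem 3(d).** Let $\lambda^2+\lambda^3=1$, $\alpha=10$ and $\beta=011$. Since

$$\frac1{1-\lambda^2}=\lambda^{-3}=\frac{\lambda+\lambda^2}{1-\lambda^3},$$

we have $\alpha^\infty\approx_1\beta^\infty$. So $\alpha$ and $\beta$ label closed walks at the same vertex of $\Gamma_1$. For an edge $e$ of $\Gamma_1$, define $A_e$ and $B_e$ as in Step 3. The sums in (11) for $\alpha\beta^\infty$ and $\beta\alpha^\infty$ are

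$$A_e(\lambda)+\frac{\lambda^2}{1-\lambda^3}B_e(\lambda)\qquad\text{and}\qquad B_e(\lambda)+\frac{\lambda^3}{1-\lambda^2}A_e(\lambda).$$

Both equal $A_e(\lambda)+B_e(\lambda)$. Hence $\alpha\beta^\infty\approx_2\beta\alpha^\infty$, and $\Gamma_2$ has a branch. □

## C Lower bounds

**Proof of Theorem 5.** Suppose zeros are fed after time $0$, without further noise. Then the state at time $0$ determines the outputs at times $1,\dots,L$, and these approximate $x_{1-L},\dots,x_0$. So two inputs that lead to the same state at time $0$ agree within $2\eta$ on that window.

Let $Y=(3\eta\mathbb Z\cap[0,1])^p$. Its points are at least $3\eta$ apart, and $|Y|\ge(3\eta)^{-p}$.

(a) Set the inputs before the window to zero. The state is a continuous map from the windows $[0,1]^{pL}$ to $\mathbb R^{nk}$. If $nk<pL$, the Borsuk–Ulam theorem gives two antipodal points on the boundary of the cube with the same state. They differ by $1>2\eta$ in some coordinate, a contradiction.

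(b) For a real trace, layer $\ell$ of $T_y(s)$ equals $\lambda s^\ell$ plus a continuous function of $s^{<\ell}$. By Fubini's theorem, $T_y$ multiplies volume by $|\lambda|^n$. Put $V_0=S^n$ and $V_{N+1}=\bigcup_{y\in Y}T_y(V_N)$. These sets are compact, decreasing, and of positive volume.

For large $N$, the sets $T_y(V_N)$ with $y\in Y$ are pairwise disjoint. Otherwise there would be arbitrarily long pairs of exact trajectory segments that end in a common state after different last inputs $y\ne y'$. By compactness we would obtain pasts $u,v$ with $Z(yu)=Z(y'v)$, contrary to the first paragraph. For such $N$,

$$\operatorname{vol}V_N\ge\operatorname{vol}V_{N+1}=|Y|\,|\lambda|^n\operatorname{vol}V_N.$$

Hence $|Y||\lambda|^n\le1$, which gives (b).

(c) Let $Q\subset S$ be a finite $\sigma$-net. Run the network exactly before time $0$. At time $0$, round each state to $Q$, one layer after another, and then continue exactly. This is a $\sigma$-trajectory. Distinct windows in $Y^L$ must give distinct states at time $0$, so $|Q|^n\ge(3\eta)^{-pL}$. For $\eta\le1/4$ we have $\log(1/(3\eta))\ge\frac15\log(1/\eta)$, which gives the size bound.

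For the depth bound, note that $D\ge1$ by (a), and choose $N\ge1$ with $\Delta_N\le\sigma$. Take inputs $x,x'$ that differ only at time $0$, where they are at distance $1$. Run $x$ exactly. We construct a $\sigma$-trajectory for $x'$ whose layer $\ell$ agrees with that of $x$ from time $\ell N$ onward.

Suppose this has been done for the lower layers. Layer $\ell$ then receives the same inputs in both runs at all times after $(\ell-1)N$. If it evolves exactly, its two states are within $\Delta_N$ at time $\ell N$. One perturbation at that time makes them equal, and they remain equal afterward.

The two outputs thus agree from time $DN$ onward. They must differ at time $L$, so $D>L/N$. □
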